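# Entailment in Probability with Inheritance by Exceptional Subclasses

Claude

*Autonomous unpublished manuscript*

## Abstract

Bamber showed that a uniform prior over probability functions makes the conclusions of System-$Z^+$ probabilistically trustworthy. But in System-$Z^+$ a subclass that is exceptional in one respect can lose its other typical properties. It is shown here that trustworthiness does not require this defect. A single proper prior is constructed under which entailment in probability coincides with maximum-entropy entailment, for all finite collections of premises that have finite thresholds and are consistent in Goldszmidt and Pearl's sense. If entailment is required to hold uniformly over bounded ranges of the premises' unknown constants, the resulting logic is exactly Weydert's System JJ. The prior can be made symmetric in the atoms, or it can be made language invariant. It cannot be made both: every regular prior having both features fails the simplest test of inheritance. Finally, for unit thresholds and regular priors, System-$Z$ is the strongest trustworthy logic among those that are symmetric, ignore unmentioned properties, and keep their conclusions when redundant premises are added.

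## 1 INTRODUCTION

### 1.1 EXCEPTIONAL SUBCLASSES

Suppose that all that is known about cars is:

(i) Nearly every car has a working horn.

(ii) Nearly every car has a working heater.

Most people would be willing to conclude:

(iii) Nearly every car with a broken horn has a working heater.

System-$Z^+$ (Goldszmidt & Pearl, 1991) does not draw this conclusion when (i) and (ii) are equally strong. For the same reason, it does not let penguins, which are exceptional birds, inherit wings. This is the *drowning problem* (Benferhat, Cayrol, Dubois, Lang & Prade, 1993).

On the other hand, System-$Z^+$ has a strong justification. Bamber (1996) put a uniform prior on the set of probability functions and conditioned it on the premises. He found that the conclusions that become nearly certain, as the premises' exception rates go to zero, are essentially those of System-$Z^+$. He called such conclusions *probabilistically trustworthy*.

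### 1.2 THE CHOICE OF PRIOR

Is drowning the price of trustworthiness? There are two reasons to suspect so. First, Bamber observed that his logic is the same for every prior whose density is bounded above and away from zero. Second, an argument of Weydert (2003) shows that (iii) is unavailable to any reasonable logic that treats atoms symmetrically and treats equivalent collections of premises alike.

Maximum entropy does yield (iii) (Goldszmidt, Morris & Pearl, 1993). However, its usual probabilistic justification, the random-worlds method (Bacchus, Grove, Halpern & Koller, 1996), uses a sequence of priors. A limit along that sequence is taken before the exception rates go to zero.

This paper asks what a reasoner who holds one fixed prior can conclude.

## 2 SYNTAX AND SEMANTICS

### 2.1 MODELS

Let $\mathcal L_r$ be the propositional language with primitives $\sigma_1,\dots,\sigma_r$, and let $t$ be a tautology. The language has $N=2^r$ atoms. Each proposition, or *property*, is identified with its set of atoms. A *model* is a probability function on $\mathcal L_r$, and it is *positive* if no atom has probability zero. Let $\Delta_r$ be the simplex of models and $\nu_r$ its uniform probability measure. Logarithms are natural.

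A *thresholded generalization* has the form $\gamma\Rightarrow^j\zeta$, where $j$ is a positive integer. Its *exception rate* in $\pi$ is

$$e_\pi(\gamma,\zeta)=\pi(\gamma\wedge\neg\zeta)/\pi(\gamma),$$

taken to be zero if $\pi(\gamma)=0$. The atoms of $\gamma\wedge\neg\zeta$ are said to *violate* it.

Throughout, $\mathcal A=\{\alpha_i\Rightarrow^{k_i}\beta_i:1\le i\le m\}$. Given $\delta>0$ and a vector $\Psi$ of positive numbers $\psi_i$, put $\epsilon_i=\psi_i\delta^{k_i}$ and

$$\mathcal M_{\Psi,\delta}(\mathcal A)=\{\pi\in\Delta_r:\pi(\alpha_i\wedge\neg\beta_i)\le\epsilon_i\,\pi(\alpha_i)\text{ for all }i\}.$$

This polytope will usually be written $\mathcal M$.

**Definition 1** *$\mathcal A$ is* consistent *if its members can be numbered so that each $\alpha_i\wedge\beta_i$ contains an atom $v_i$ that violates no premise numbered $i$ or higher.*

This is Goldszmidt and Pearl's notion, which is narrower than Bamber's. Only consistent collections, numbered in this way, are considered. An atom that violates no premise is *normal*. In particular, $v_1$ is normal.

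### 2.2 PRIORS AND ENTAILMENT

**Definition 2** *A* prior *assigns a Borel probability measure $\mu_r$ on $\Delta_r$ to each $r$. It is:*

- regular *if each $\mu_r$ gives probability one to the positive models and nonzero probability to every nonempty open set;*
- symmetric *if each $\mu_r$ is invariant under permutations of the atoms;*
- language invariant *if restriction of models to $\mathcal L_r$ carries $\mu_{r+1}$ to $\mu_r$.*

A language-invariant prior amounts to one distribution over the models of the infinite language.

**Definition 3** *Fix a regular prior and a language $\mathcal L_r$ containing $\mathcal A$, $\gamma$ and $\zeta$. Then $\mathcal A$* entails $\gamma\Rightarrow^j\zeta$ in probability *if, for every $\Psi$ and $\eta>0$, there is a $\psi$ such that*

$$\mu_r\big[e_\pi(\gamma,\zeta)\le\psi\delta^j\ \big|\ \mathcal M_{\Psi,\delta}(\mathcal A)\big]\ge1-\eta$$

*for all sufficiently small $\delta$. The entailment is* uniform *if, for each $b\ge1$ and $\eta>0$, one $\psi$ and one range of $\delta$ serve for all $\Psi\in[1/b,b]^m$.*

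Apart from its last sentence, this is Bamber's definition with the prior left free. Proposition 4(a) will show that the conditioning is legitimate.

The *inheritance test* is the inference of Section 1.1:

$$\text{from }\ t\Rightarrow^1\neg\sigma_1\ \text{ and }\ t\Rightarrow^1\neg\sigma_2,\ \text{ infer }\ \sigma_1\Rightarrow^1\neg\sigma_2.\tag{1}$$

### 2.3 GOALS

The first goal is to construct priors whose entailment in probability is maximum-entropy entailment (Theorem 7), and to give a decision procedure for their uniform entailment (Theorem 10). The second goal is to determine what must be given up in exchange for inheritance (Theorems 13 and 15).

## 3 THE MODEL OF MAXIMUM ENTROPY

Let $H$ denote entropy, and let $\pi^*$ be the model that maximizes $H$ on $\mathcal M$. Put $L=\log(1/\delta)$.

In Sections 3–5, $\delta$ is small and $\Psi$ ranges over a box $[1/b,b]^m$. All estimates are uniform on that box. The letter $C$ denotes constants that do not depend on $\delta$ or $\Psi$.

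**Proposition 4**

**(a)** *$\mathcal M$ has nonempty interior in $\Delta_r$, and $\nu_r(\mathcal M)\ge\delta^C$.*

**(b)** *There are numbers $0\le\lambda_i\le CL$, with $\lambda_i>0$ only if $e_{\pi^*}(\alpha_i,\beta_i)=\epsilon_i$, such that*

$$\log\pi^*(w)=-\sum_{i:\,w\text{ violates }i}\lambda_i+O(1).\tag{2}$$

*In particular, $\pi^*(w)\ge\delta^C$ for every atom $w$.*

**(c)** *Every $\pi\in\mathcal M$ satisfies $H(\pi^*)-H(\pi)\ge\frac12\|\pi-\pi^*\|_1^2$.*

*Proof.* The case $m=0$ is immediate, so let $m\ge1$.

(a) Let $k=\max k_i$. Let $i(w)$ be the highest number of a premise violated by $w$, or zero if $w$ is normal. Let $q$ be the model proportional to $\delta^{(k+1)i(w)}$. Since $i(v_i)<i$, every model between $q/2$ and $2q$ gives each premise an exception rate of at most $4N\delta^{k+1}$. So these models lie in $\mathcal M$. They include a ball of radius $\delta^C$.

(b) Because $\mathcal M$ contains a positive model and $-x\log x$ has infinite slope at zero, $\pi^*$ is positive. The Karush–Kuhn–Tucker conditions, which here are necessary and sufficient, say that

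$$\log\pi^*(w)=\lambda_0-\sum_{i:\,w\text{ violates }i}\lambda_i+\sum_{i:\,w\in\alpha_i}\epsilon_i\lambda_i,\tag{3}$$

where $\lambda_1,\dots,\lambda_m\ge0$ and only tight constraints have positive multipliers.

Let $\Lambda=\max_{i\ge1}\lambda_i$ and $E=\log N+mb\delta\Lambda$. Applying Eq. 3 to a normal atom gives $\lambda_0\le0$. Applying it to a most probable atom gives $\lambda_0\ge-E$. So the error term in Eq. 2 is at most $E$ in absolute value.

If $\lambda_i>0$, then

$$Ne^{E-\lambda_i}\ge\pi^*(\alpha_i\wedge\neg\beta_i)\ge\epsilon_i\pi^*(v_i)\ge\epsilon_i\exp\Big(-E-\sum_{1\le l<i}\lambda_l\Big).$$

Hence $\lambda_i\le\sum_{1\le l<i}\lambda_l+\log(1/\epsilon_i)+3E$. Induction gives $\Lambda\le C(L+\delta\Lambda)$. Therefore $\Lambda=O(L)$ and $E=O(1)$.

(c) Optimality of $\pi^*$ in the direction of $\pi$ gives $-\sum_w\pi(w)\log\pi^*(w)\le H(\pi^*)$. Thus $H(\pi^*)-H(\pi)$ is at least the relative entropy of $\pi$ with respect to $\pi^*$ (cf. Csiszár, 1975). Now apply Pinsker's inequality. ∎

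## 4 A PRIOR FOR MAXIMUM ENTROPY

### 4.1 THE PRIOR DEFINED

A density proportional to $e^{cH(\pi)}$ will not do. For each fixed $c$, it is bounded above and away from zero, so it yields System-$Z^+$. The preference for entropy must become arbitrarily strong near the boundary of the simplex. But a density that falls steeply there also penalizes very small probabilities, and inheritance needs doubly exceptional atoms to have very small probabilities. The construction must balance these two effects for all collections of premises at once.

Regard each $\pi\in\Delta_s$ as a model of every larger language, by letting the additional primitives be independent fair coins. Then its restriction $\pi|_r$ to $\mathcal L_r$ is defined for every $r$.

**Definition 5** *For a positive model $\pi\in\Delta_s$, let*

$$P=2^{-s}e^{H(\pi)},\qquad \ell=3-\log\big(2^s\min_w\pi(w)\big).$$

*Let $R$ be the largest of $1,2,4,\dots$ that does not exceed $\sqrt{\log\ell}$. Let $p$ be the largest multiple of $1/R$ strictly below $P$. The* cost *of $\pi$ is*

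$$F(\pi)=\exp\big(|\log(P-p)|^{2-p}\big)+\exp\big(\ell^{\,2-p}/\log\ell\big).\tag{4}$$

Note that $0\le p<P\le1$. Adding fair coins changes neither $P$ nor $\ell$, and neither does permuting the atoms. Furthermore,

$$P(\pi)\le P(\pi|_r),\qquad\ell(\pi)\ge\ell(\pi|_r).\tag{5}$$

Loosely speaking, $p$ reads off from a model the fraction of atoms that are normal. The first term of Eq. 4 rewards any entropy beyond what those atoms can supply. The second term penalizes models that make too few atoms normal.

**Definition 6** *The prior $\mu^{\rm sym}$ assigns to $\mathcal L_r$ the measure proportional to $e^{-F}\nu_r$. The prior $\mu^{\rm inv}$ assigns to $\mathcal L_r$ the distribution of $\pi|_r$, where $\pi$ is drawn from the measure proportional to $e^{-F}\sum_{s\ge1}2^{-s}\nu_s$.*

Since $0<e^{-F}<1$, both priors are proper and regular. The first is symmetric and the second is language invariant. Neither depends on $\mathcal A$, $\Psi$ or $\delta$.

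### 4.2 ENTAILMENT UNDER THE PRIOR

**Theorem 7** *Let the prior be $\mu^{\rm sym}$ or $\mu^{\rm inv}$, and let $\mathcal A$ be consistent.*

**(a)** *Suppose that some atom is not normal. Then, for every $K>0$,*

$$\mu_r\big[\|\pi-\pi^*\|_1<\delta^K\ \big|\ \mathcal M\big]\to1\quad\text{as }\delta\to0,$$

*uniformly for $\Psi$ in any box $[1/b,b]^m$.*

**(b)** *$\mathcal A$ entails $\gamma\Rightarrow^j\zeta$ in probability if and only if $e_{\pi^*}(\gamma,\zeta)=O(\delta^j)$ for every $\Psi$. The entailment is uniform if and only if this bound is uniform on every box.*

*Proof.* (a) Let $a\in(0,1)$ be the fraction of atoms that are normal, and put $x=P(\pi^*)-a$.

The uniform distribution on the normal atoms lies in $\mathcal M$ and has $P=a$. By Proposition 4(b), its distance from $\pi^*$ is at least $\delta^C$, so Proposition 4(c) gives a polynomial lower bound on $x$. Also, $\pi^*$ gives the other atoms total probability $O(\delta)$, so $H(\pi^*)\le\log(aN)+O(\delta L)$. Thus

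$$\delta^C\le x\le\sqrt\delta.\tag{6}$$

Enlarge $K$, if necessary, so that $\delta^K\le x$. Put

$$G(u)=\exp\big(|\log u|^{2-a}\big).$$

On $(0,1/e]$, this function is decreasing and satisfies $-G'\ge G$.

*Step 1: a set of cheap models.* Let $\xi=\delta^{2K+3}$ and $\Gamma=(1-\xi)\pi^*+\xi\mathcal M$. Then $\Gamma\subseteq\mathcal M$, and $\nu_r(\Gamma)\ge\delta^C$ by Proposition 4(a).

For $\pi\in\Gamma$, concavity gives $H(\pi)\ge H(\pi^*)-\xi\log N$. Hence

$$0<x-\delta^{2K+2}\le P-a\le\sqrt\delta.$$

The least probability of an atom under $\pi$ lies between $\delta^C$ and $b\delta$, so $\ell=\Theta(L)$. Therefore $R\ge N$ and $1/R>\sqrt\delta$. Since $a$ is a multiple of $1/N$, it follows that $p=a$. Consequently $F\le F_0$ on $\Gamma$, where

$$F_0=G(x-\delta^{2K+2})+\exp\big(CL^{2-a}/\log L\big).$$

By Eq. 6, $\log F_0=O(L^{2-a})$.

*Step 2: distant models are expensive.* Let $\pi$ be a positive model in any $\Delta_s$ such that $\pi|_r\in\mathcal M$ and $\|\pi|_r-\pi^*\|_1\ge\delta^K$. It will be shown that

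$$F(\pi)\ge F_0+1/\delta\tag{7}$$

for all $\delta$ below a bound that does not depend on $s$ or $\pi$.

Some atom of $\mathcal L_r$ has probability at most $b\delta$, so Eq. 5 gives $\ell\ge L/2$. Hence $R\ge N$, and $a$ is a multiple of $1/R$. Eq. 5 and Proposition 4(c) give

$$P\le P(\pi^*)\,e^{-\delta^{2K}/2}\le a+x-\delta^{2K+1}.$$

There are three cases.

First, suppose $p<a$. Then $p\le a-1/R$. Since $\ell^{1/R}\ge e^{\sqrt{\log\ell}}$,

$$\log F\ge(L/2)^{2-a}\,e^{\sqrt{\log\ell}}/\log\ell.$$

So $(\log F)/L^{2-a}$ tends to infinity, and Eq. 7 follows.

Second, suppose $p>a$. Then $1/R\le p-a\le\sqrt\delta$, so $\log\ell\ge R^2\ge1/\delta$. Since $\log F\ge\ell/\log\ell$, Eq. 7 follows again.

Third, suppose $p=a$. Then $F\ge G(x-\delta^{2K+1})$. Using $-G'\ge G$ and Eq. 6,

$$F-F_0\ge\tfrac12\delta^{2K+1}\exp\big((L/2)^{2-a}\big)-\exp\big(CL^{2-a}/\log L\big).$$

Because $2-a>1$, this exceeds $1/\delta$.

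*Step 3: comparison.* Each prior is obtained by multiplying a probability measure by $e^{-F}$, and that measure is at least $2^{-r}\nu_r$. So the posterior probability of the models considered in Step 2 is at most

$$\frac{e^{-F_0-1/\delta}}{2^{-r}\delta^Ce^{-F_0}},$$

which tends to zero.

(b) Suppose that some atom is not normal. Apply (a) with $K$ larger than the exponent in Proposition 4(b). With posterior probability tending to one, every ratio $\pi(w)/\pi^*(w)$ lies in $[1/2,2]$. Then $e_\pi(\gamma,\zeta)$ is within a factor of four of $e_{\pi^*}(\gamma,\zeta)$, which proves both claims.

If every atom is normal, then the posterior is the prior and $\pi^*$ is the uniform model. In that case, each condition in (b) holds exactly when $\gamma\wedge\neg\zeta$ is unsatisfiable. ∎

**Corollary 8** *Divide the primitives into two disjoint vocabularies. Let $\mathcal A_1$, $\gamma$ and $\zeta$ use the first, and let $\mathcal A_2$ and a satisfiable property $\theta$ use the second. Suppose that $\mathcal A_1$ and $\mathcal A_2$ are consistent. Under $\mu^{\rm sym}$ or $\mu^{\rm inv}$, $\mathcal A_1\cup\mathcal A_2$ entails $\gamma\wedge\theta\Rightarrow^j\zeta$ in probability if and only if $\mathcal A_1$ entails $\gamma\Rightarrow^j\zeta$ in probability.*

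*Proof.* The union is consistent, because each $v_i$ for one collection can be combined with a normal atom for the other. Each collection constrains only its own marginal. By subadditivity of entropy, $\pi^*$ is the product of the two separate maximizers. Apply Theorem 7(b). ∎

The property $\theta$ may be as exceptional as one likes. Thus both priors pass the inheritance test, and both satisfy the thresholded form of *syntax splitting* (Kern-Isberner, Beierle & Brewka, 2020).

## 5 DECISION PROCEDURE

The following definition, with thresholds attached, is that of System JJ (Weydert, 1998, 2003).

**Definition 9** *Given $y\in[0,\infty)^m$, let $\kappa_y(w)$ be the sum of $y_i$ over the premises violated by the atom $w$. For a property $\rho$, let $\kappa_y(\rho)$ be the minimum over its atoms, or $\infty$ if there are none. Call $y$* justified *if, for every $i$,*

$$\kappa_y(\alpha_i\wedge\neg\beta_i)\ge\kappa_y(\alpha_i)+k_i,\quad\text{with equality if }y_i>0.\tag{8}$$

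**Theorem 10** *Under $\mu^{\rm sym}$ or $\mu^{\rm inv}$, a consistent $\mathcal A$ uniformly entails $\gamma\Rightarrow^j\zeta$ in probability if and only if every justified $y$ satisfies*

$$\kappa_y(\gamma\wedge\neg\zeta)\ge\kappa_y(\gamma)+j.\tag{9}$$

*Proof.* It may be assumed that $\gamma\wedge\neg\zeta$ is satisfiable.

Choose a set $I$ of premises. Also choose an atom in each $\alpha_i$ and in each satisfiable $\alpha_i\wedge\neg\beta_i$. Consider the requirements that $y\ge0$, that $y_i=0$ outside $I$, that the chosen atoms attain the minima, and that the inequalities of Eq. 8 hold with equality on $I$. These form a linear system. The justified vectors are the solutions of the finitely many systems so obtained.

Suppose that Eq. 9 holds for all justified vectors. By Proposition 4(b), the vector $(\lambda_i/L)$ satisfies one of the systems with error $O(1/L)$. By Farkas' lemma, an infeasible system cannot be satisfied with arbitrarily small error. For a feasible system, the distance to the solution set is at most a constant times the error (Hoffman, 1952). So some justified $y$ lies within $O(1/L)$ of $(\lambda_i/L)$. By Eq. 2,

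$$\pi^*(w)=\Theta\big(\delta^{\kappa_y(w)}\big).\tag{10}$$

Here $y$ may depend on $\delta$ and $\Psi$, but the implied constants do not. Eq. 9 and Theorem 7(b) now give uniform entailment.

Conversely, suppose that a justified $y$ violates Eq. 9. Let $I=\{i:y_i>0\}$, $\lambda_i=y_iL$ and $b=2N$. For each $\epsilon$ in the box $\prod_{i\in I}[\delta^{k_i}/b,\ b\delta^{k_i}]$, define a model by the right side of Eq. 3, choosing $\lambda_0$ to normalize it.

For small $\delta$, the last sum in Eq. 3 lies in $[0,\log2]$. So this model gives each generalization $\alpha\Rightarrow\beta$ with satisfiable antecedent an exception rate within a factor $b$ of $\delta^{\kappa_y(\alpha\wedge\neg\beta)-\kappa_y(\alpha)}$.

By Eq. 8, the exception rates of the premises in $I$ therefore define a continuous map of the box into itself. Take a fixed point $\epsilon$, by Brouwer's theorem. Set $\psi_i=\epsilon_i/\delta^{k_i}$ on $I$ and $\psi_i=b$ elsewhere. The model satisfies the Karush–Kuhn–Tucker conditions for this $\Psi\in[1/b,b]^m$, so it is $\pi^*$. Since Eq. 9 fails, $e_{\pi^*}(\gamma,\zeta)/\delta^j$ tends to infinity. So there is no uniform entailment. ∎

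Thus uniform entailment can be decided by solving finitely many linear programs, one for each system and each choice of minimizing atoms in Eq. 9. No decision procedure is claimed for entailment that is not uniform.

For example, take the unit-threshold premises that birds fly, birds have wings, penguins are birds, and penguins do not fly. Wings occur in only one premise, so Eq. 8 forces that premise to have $y_i=1$. Hence wingless penguins that are birds have rank at least $\kappa_y(\text{penguin})+1$. By Eq. 8, so do penguins that are not birds. Therefore it is entailed that nearly all penguins have wings.

*Skeptical c-inference* (Beierle, Eichhorn & Kern-Isberner, 2016) concludes $\zeta$ from $\gamma$ if $\kappa_y(\gamma\wedge\zeta)<\kappa_y(\gamma\wedge\neg\zeta)$ for every non-negative integer vector $y$ that satisfies the corresponding strict inequality for each premise.

**Corollary 11** *Under $\mu^{\rm sym}$ or $\mu^{\rm inv}$, the exception rate of any skeptical c-inference from a consistent $\mathcal A$ tends to zero in posterior probability.*

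*Proof.* The real counterexamples to a c-inference are the solutions of finitely many homogeneous rational systems of weak and strict linear inequalities. If there were a real counterexample, there would be an integer one. So the conclusion's strict inequality holds for every justified $y$.

The justified vectors form a closed set, and those used in Eq. 10 are bounded. By compactness, the inequality holds for them with a fixed positive margin. Apply Eq. 10 and the comparison of exception rates in the proof of Theorem 7(b). ∎

Not every logic with inheritance can be justified by a prior. Let $u,v,w$ be three of the four atoms of $\mathcal L_2$, and take unit-threshold premises saying that $u\vee w$, $v\vee w$ and $u\vee v\vee w$ are rare. Lexicographic closure (Lehmann, 1995) concludes that $w$ is much rarer than $u$. With $u$ and $w$ exchanged in the premises, it concludes the opposite. But when every $\psi_i=1$, the two collections define the same polytope. So no regular prior supports both conclusions.

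## 6 LIMITS ON INHERITANCE

Section 4 produced two priors, one symmetric and one language invariant. This section shows that no regular prior with both features permits inheritance.

### 6.1 A COUNTING INEQUALITY

**Proposition 12** *There is an absolute constant $0<c<1/32$ with the following property. Give non-negative weights to the elements of a finite set. Let $n(\delta)$ be the number of subsets of total weight at most $\delta$, where $\delta>0$. Let $S$ and $T$ be drawn independently and uniformly from those subsets. If the expected weight of $S\cap T$ is at most $c\delta$, then*

$$n(\delta)^2\le2\,n(\delta/100)\,n(10\delta).$$

*Proof.* Let $h$ be the binary entropy function. Since $h(8q)/h(q)\to8$ as $q\to0$, there is a $\tau\in(0,1/8)$ such that $h(8q)\ge4h(q)$ for $0\le q<\tau$. Put $c=\tau^2/100$.

Let $s_w$ be the weight of $w$, and let $q_w=\Pr[w\in S]$. The hypothesis says that $\sum s_wq_w^2\le c\delta$. So the set $V=\{w:q_w\ge\tau\}$ has weight at most $\delta/100$. Let $n'$ count the subsets that are disjoint from $V$ and have weight at most $9\delta$. Then

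$$n(\delta/100)\ge2^{|V|},\qquad n(10\delta)\ge2^{|V|}n'.$$

Put $D=\sum_{w\notin V}h(q_w)$. The entropy of $S$ is $\log n(\delta)$, so subadditivity gives $n(\delta)\le2^{|V|}e^D$. It remains to show that $e^{2D}\le2n'$.

Form a random set $U$ by including each $w\notin V$ independently with probability $8q_w$. Its entropy is at least $4D$, and its expected weight is at most $8\delta$. Every element with $q_w>0$ has weight at most $\delta$.

Go through $U$ in a fixed order and cut it into pieces, starting a new piece only when the current one would exceed weight $9\delta$. Count the empty set as one piece. Every piece but the last weighs more than $8\delta$, so the number $J$ of pieces satisfies $\mathrm E[J]\le2$. Comparison with the distribution $2^{-j}$ gives $H(J)\le\mathrm E[J]\log2$. Since the list of pieces determines $U$,

$$4D\le H(U)\le H(J)+\mathrm E[J]\log n'\le2\log(2n').\qquad∎$$

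### 6.2 SYMMETRY WITH LANGUAGE INVARIANCE

**Theorem 13** *Every regular, symmetric, language-invariant prior fails the inheritance test. Indeed, with the constant $c$ of Proposition 12,*

$$\limsup_{\delta\to0}\ \mathrm E\big[\pi(\sigma_2|\sigma_1)\ \big|\ \pi(\sigma_1)\le\delta,\ \pi(\sigma_2)\le\delta\big]\ge c/2.$$

*Proof.* Write $X=\pi(\sigma_1)$, $Y=\pi(\sigma_2)$ and $Z=\pi(\sigma_1\wedge\sigma_2)$. Let $Q(\delta)=\Pr[X\le\delta,\ Y\le\delta]$, which is positive by regularity.

*Step 1: random properties.* Draw $\pi$ from $\mu_r$. Independently, draw two sets of atoms $S$ and $T$ by fair coin tosses. The claim is that $(\pi(S),\pi(T),\pi(S\cap T))$ converges in distribution to $(X,Y,Z)$ as $r\to\infty$.

Each of the four cells cut out by $S$ and $T$ contains a fraction of the atoms that tends to $1/4$ in probability. So there is a permutation $g$, depending only on $S$ and $T$, for which $gS$ and $gT$ differ from $\sigma_1$ and $\sigma_2$ on a vanishing expected fraction of the atoms.

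By symmetry, replacing $S,T$ with $gS,gT$ does not change the distribution of the triple. Also by symmetry, each atom has expected probability $2^{-r}$, so the expected probability of the differing atoms vanishes. By language invariance, the distribution of $(X,Y,Z)$ does not depend on $r$. This proves the claim.

*Step 2: an inequality for the prior.* Given $\pi$, let $f_\pi(\delta)=\Pr[\pi(S)\le\delta\mid\pi]$. Apply Proposition 12 with the weights $\pi(w)$. If its hypothesis holds, then

$$f_\pi(\delta)^2\le2f_\pi(\delta/100)f_\pi(10\delta).$$

If its hypothesis fails, then

$$f_\pi(\delta)^2\le\frac1{c\delta}\,\mathrm E\big[\pi(S\cap T)\,\mathbf 1\{\pi(S)\le\delta,\ \pi(T)\le\delta\}\ \big|\ \pi\big].$$

In either case, $f_\pi(\delta)^2$ is at most the sum of the two right sides. Average over $\pi$, apply the Cauchy–Schwarz inequality, and let $r\to\infty$. By Step 1,

$$Q(\delta)\le2\sqrt{Q(\delta/100)\,Q(10\delta)}+\frac{\mathrm E\big[Z\,\mathbf 1\{X\le\delta,\ Y\le\delta\}\big]}{c\delta},\tag{11}$$

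provided that $X$, and hence $Y$, takes none of the values $\delta/100$, $\delta$, $10\delta$ with positive probability.

*Step 3: contradiction.* Suppose that $\mathrm E[Z/X\mid X\le\delta,\ Y\le\delta]\le c/2$ for all small $\delta$. Since $Z/\delta\le Z/X$ on the conditioning event, the last term of Eq. 11 is at most $Q(\delta)/2$. Thus

$$Q(\delta)^2\le16\,Q(\delta/100)\,Q(10\delta).\tag{12}$$

Next, exchange the atoms $\sigma_1\wedge\sigma_2$ and $\sigma_1\wedge\neg\sigma_2$ of $\mathcal L_2$. This preserves the event $B=\{\pi(\sigma_1\vee\sigma_2)\le\delta\}$ and turns $Z/X$ into $1-Z/X$. So $\mathrm E[Z/X\mid B]=1/2$. The event $B$ contains $\{X\le\delta/2,\ Y\le\delta/2\}$ and is contained in $\{X\le\delta,\ Y\le\delta\}$. Therefore

$$Q(\delta/2)\le\Pr[B]=2\,\mathrm E[(Z/X)\mathbf 1_B]\le c\,Q(\delta).\tag{13}$$

Choose $\delta_0$ so that $X$ takes none of the values $\delta_n=10^{-n}\delta_0$ with positive probability. Put $\rho_n=Q(\delta_{n+1})/Q(\delta_n)>0$. For large $n$, Eq. 13 gives $\rho_n\le c<1/32$. Then Eq. 12 gives

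$$\rho_{n-1}\le16\rho_n\rho_{n+1}\le\rho_n/2.$$

So $\rho_n$ eventually at least doubles at every step. This contradicts $\rho_n\le c$. ∎

**Corollary 14** *A regular prior can have any two of the following features, but not all three: symmetry, language invariance, and passing the inheritance test.*

*Proof.* The Dirichlet distributions with all parameters equal to $2^{-r}$ have the first two features. The rest follows from Corollary 8 and Theorem 13. ∎

## 7 RELATION TO SYSTEM-$Z$

### 7.1 A CONVERSE TO BAMBER'S THEOREM

The logic of Section 4 is sensitive to redundant premises. The premises of Eq. 1 entail $t\Rightarrow^1\neg(\sigma_1\vee\sigma_2)$ *with certainty*, meaning that its exception rate is $O(\delta)$ throughout $\mathcal M$, for every $\Psi$. Yet adding it as a premise withdraws the conclusion of Eq. 1, since $\pi^*(\sigma_2|\sigma_1)=1/2$ when every $\psi_i=1$. Under two mild conditions, no trustworthy logic can go beyond System-$Z$ without such sensitivity.

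In this subsection all thresholds equal one and are omitted. System-$Z^+$ then reduces to System-$Z$ (Pearl, 1990), which gives each atom a finite rank. Normal atoms have rank zero, and for the others,

$$z(w)=1+\max\{z(\alpha_i):w\text{ violates premise }i\}.$$

The rank of a property is the least rank of its atoms. The conclusions of System-$Z$ are the generalizations $\gamma\Rightarrow\zeta$ with $z(\gamma\wedge\neg\zeta)\ge z(\gamma)+1$. They include the premises.

**Theorem 15** *Let $\vdash$ be any relation between consistent collections and generalizations, all with unit thresholds. Suppose that:*

**(a)** *It is preserved by permutations of the atoms of any $\mathcal L_r$ containing the premises and the conclusion.*

**(b)** *$\mathcal A\vdash\alpha\wedge\theta\Rightarrow\beta$ whenever $\alpha\Rightarrow\beta$ is in $\mathcal A$ and $\theta$ is a satisfiable property whose primitives do not occur in $\mathcal A$.*

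**(c)** *No conclusion of $\mathcal A$ is lost when generalizations that $\mathcal A$ entails with certainty are consistently added to $\mathcal A$.*

*Suppose also that, under some regular prior, every conclusion of $\vdash$ is entailed in probability in every language containing it and its premises. Then every conclusion of $\vdash$ is a conclusion of System-$Z$.*

*Proof.* Let $\mathcal A\vdash\gamma\Rightarrow\zeta$ in $\mathcal L_r$. All probabilities below refer to $\mu_{2r}$. Let $W_0,\dots,W_d$ be the sets of atoms of each rank, and put

$$\mathcal B=\{W_{\ge i}\Rightarrow W_i:0\le i\le d\}.$$

Any collection of System-$Z$ conclusions with satisfiable antecedents is consistent, as is seen by numbering them in order of the ranks of their antecedents. This covers all the collections used below.

An atom of rank greater than $i$ violates a premise whose antecedent lies in $W_{\ge i}$. So $\mathcal A$ entails each member of $\mathcal B$ with certainty. By (c) and (a),

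$$g\mathcal A\cup\mathcal B\vdash g\gamma\Rightarrow g\zeta\tag{14}$$

for every rank-preserving permutation $g$ of the atoms of $\mathcal L_r$.

Let $\theta=\sigma_{r+1}\wedge\dots\wedge\sigma_{2r}$. By (b), $\mathcal B\vdash W_{\ge i}\wedge\theta\Rightarrow W_i$. Take an atom $v\in W_i$ of $\mathcal L_r$ and an atom $u$ of $\mathcal L_{2r}$ lying in $W_{>i}$. In $\mathcal L_{2r}$, the property $W_i\wedge\theta$ has at most $N$ atoms, while $v$ has exactly $N$. So some permutation preserving every $W_l$ carries $W_i\wedge\theta$ into $v$ and carries an atom of $W_{>i}\wedge\theta$ to $u$.

This permutation fixes $\mathcal B$. By (a), $\pi(u)/(\delta\,\pi(v))$ is bounded in probability, given $\mathcal B$. Summing over $u$ shows that the same is true of $\pi(w)/(\delta\,\pi(v))$ whenever $z(w)>z(v)$. In particular, $\mathcal B$ entails in probability every member of every $g\mathcal A$.

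Fix parameters for $\mathcal B$ and fix $\eta>0$. Given $\mathcal B$, the premises $g\mathcal A$ hold, with sufficiently large parameters, with probability at least $1-\eta$ for small $\delta$. Given both collections, the conclusion of Eq. 14 holds, with a suitable $\psi$, with probability at least $1-\eta$. Hence $\mathcal B$ alone entails every $g\gamma\Rightarrow g\zeta$ in probability.

There are finitely many $g$. So there is a positive model $\pi$ in which atoms of higher rank are less probable and every $e_\pi(g\gamma,g\zeta)$ is less than $1/N$.

Suppose that System-$Z$ does not conclude $\gamma\Rightarrow\zeta$. Then some atom $w$ of least rank in $\gamma$ violates it. Choose $g$ to carry $w$ to a most probable atom of that rank. Then $gw$ is a most probable atom of $g\gamma$, so $e_\pi(g\gamma,g\zeta)\ge1/N$. This is a contradiction. ∎

System-$Z$ itself satisfies (a)–(c), and Bamber showed that it is trustworthy under the uniform prior. It is therefore the strongest relation of this kind. The prior in Theorem 15 need not be symmetric or language invariant.

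### 7.2 WHAT IS NEW HERE?

Several ingredients are not new. The additive form of maximum-entropy rankings goes back to Goldszmidt, Morris and Pearl (1993). Bourne and Parsons (1999) studied it for rules of varying strength. Definition 9, and the idea that it is connected with maximum entropy, are Weydert's. So is the exchange of atoms behind Eq. 13, and Theorem 15 develops his argument. The passage there to a weaker, symmetric problem follows Nash's (1950) treatment of bargaining.

There are three new developments.

The first is Theorem 7. The random-worlds method obtains maximum entropy from a limit of priors, and Bamber (1996, 2000) obtains System-$Z^+$ from a fixed prior. Theorem 7 obtains maximum entropy from a fixed prior. With Theorem 10 and Corollary 11, it gives System JJ and skeptical c-inference the kind of justification that Bamber gave to System-$Z^+$. The prior was designed for this purpose, and no claim is made that it is the one a reasoner ought to hold.

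The second is Theorem 13. The exchange of atoms suffices only when $Q(\delta/2)/Q(\delta)$ does not tend to zero, and $\mu^{\rm sym}$ shows that a symmetric prior can escape it. Proposition 12 closes this escape for language-invariant priors, with no assumption about densities or tails. The theorem thus covers every regular prior that satisfies the atom exchangeability and language invariance principles of inductive logic (Paris & Vencovská, 2015).

The third is Theorem 15. Weydert's argument excludes one pattern of inheritance. Under conditions (a)–(c), Theorem 15 excludes every conclusion beyond System-$Z$, whatever regular prior is used.
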